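# Worst-Case Sample Count for Identifying a Linear Exosystem through a Lipschitz Plant: A Transition at Half the Nyquist Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many exact state samples, taken with period $h$, determine a disturbance $F\dot\theta$ acting on a known plant. The disturbance comes from an unknown system $\dot\theta=S\theta$ of order $n$ with $\|S\|\le L$. When $F$ has orthonormal columns, the analysis of Data-Guided Regulation for Adaptive Nonlinear Control (DG-RAN) arrives at $n+1$ sampling intervals by neglecting a quadrature error. We account for this error. For fixed $0<Lh<\pi$ and $0<\gamma h<2$, in the worst case over possibly time-varying plants with Lipschitz constant $\gamma$, the necessary and sufficient number of intervals is
$$\Big(\max\Big\{1,\frac{\pi}{2(\pi-Lh)}\Big\}+o(1)\Big)\,n ,\qquad n\to\infty .$$
For unrestricted $F$ it is asymptotically twice as large. The leading constant is independent of $\gamma$, although $n+1$ intervals suffice when $\gamma=0$. Hence, for $\pi/2<Lh<\pi$, an arbitrarily weak dependence of the plant on its state can delay every identification method by a constant factor. For $Lh<\pi/2$, we prove that the count $n+1$ is exact when $\gamma h$ is below a threshold that does not depend on $n$.

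## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $M^\top$ | Euclidean or induced norm; transpose without conjugation |
| $h$, $n$ | sampling period; order of the exosystem |
| $L$, $\gamma$ | bound on the exosystem generator; Lipschitz constant of the plant |
| $D$ | the operator $d/dt$ |
| $\lambda=\sigma+iy$ | complex variable, with $\bar\partial=\frac12(\partial_\sigma+i\partial_y)$; double integrals are over area |
| $\Sigma$ | the strip $-\pi\le y\le\pi$, a cylinder when its edges are identified |
| $\hat\mu(\lambda)$ | $\int_0^N\mu(t)e^{\lambda t}dt$ |
| $C$ | a positive constant that may change between lines and depends only on $Lh$ |

## II. Introduction

A vehicle that learns a disturbance in flight must rely on its robustness margin until the learning is complete. The length of this period is therefore a basic design quantity in safety-critical control. When the disturbance has linear dynamics and is observed directly, the answer is classical. A scalar signal with $n$ modes is determined by $2n$ uniform samples, as in Prony's method, provided that its frequencies lie below the Nyquist frequency $\pi/h$. In a control loop, however, the disturbance is seen only after the plant has integrated it, and the motion of the plant between samples depends on the disturbance itself.

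The literature on sampled identification falls mainly into two groups. The first seeks the critical sampling period, for linear systems [1] and for nonlinear systems with Koopman-invariant subspaces [2]. There the sampled flow is taken as given, so the length of the record does not enter. The second group counts samples. It includes observability of known linear time-invariant systems under irregular sampling [3, 4], and identification of analytic systems from generic experiments [5]. These counts do not cover a Lipschitz plant sampled on a prescribed uniform grid.

The closest work is that of Rahimi and Mesbahi [6], which extends data-guided regulation [7] to nonlinear plants. Their DG-RAN algorithm subtracts a trapezoidal estimate of the known dynamics from each state increment and fits a linear model to the residuals. A Vandermonde argument shows that $n$ distinct, directly observed modes are recovered after $n+1$ intervals [6, Lemma 9 and the proof of Theorem 11]. The argument treats the quadrature error as negligible. This step needs justification, since Vandermonde matrices can be exponentially ill-conditioned [8]. To our knowledge, the sharp count for the actual sampled plant has not been determined.

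### A. Statement of contribution

We consider exact samples, exosystems with $\|S\|\le L$, and the worst case over plants with Lipschitz constant $\gamma$, which may be time-varying. Let $0<Lh<\pi$ and
$$\kappa=\max\Big\{1,\frac{\pi}{2(\pi-Lh)}\Big\}.$$
Suppose first that $F$ has orthonormal columns. Our results are as follows.

1. For $Lh>\pi/2$ and each fixed $\gamma>0$, we construct a contracting plant and two disturbances whose samples agree for $\kappa n-O(\sqrt{n\log n})$ intervals under every input. Both exosystems meet the modal hypotheses of [6, Lemma 9].
2. For fixed $\gamma h<2$, we prove that $\kappa n+O(n^{2/3}\log^{1/3}n)$ intervals determine the disturbance for every plant in the class.
3. For $Lh<\pi/2$, exactly $n+1$ intervals are necessary and sufficient, provided that $\gamma h$ is below a positive constant depending only on $Lh$.

For unrestricted $F$, the two asymptotic bounds hold with $2n$ in place of $n$. The counts also give the optimal worst-case regulation time for fully actuated plants, when neither the input nor the disturbance amplitude is bounded.

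Several ideas are borrowed. The constant $\kappa$ corresponds to Obrechkoff's bound on the zeros of polynomials with nonnegative coefficients [9]. Our subharmonic weights adapt the potential-theoretic treatment of that bound and its sharpness [10, 11]. The use of Hörmander's estimate [12] in sampling problems follows Berndtsson and Ortega-Cerdà [13]. The lower bound uses superoscillation [14], with the degree count that also governs unitary rational approximation of the exponential [15].

### B. Outline

Section III defines the sample count and relates it to regulation. The lower bound is constructed in §IV. The upper bounds and the main theorem are proved in §V. Section VI gives a small example, and §VII concludes.

## III. Problem Statement

Consider the system
$$\dot x(t)=f(t,x(t),z(t))+F\dot\theta(t),\qquad \dot\theta(t)=S\theta(t),\qquad t\ge0, \tag{1}$$
where $x\in\mathbb R^{n_x}$, $\theta\in\mathbb R^n$, and the input $z$ is measurable and locally bounded. The pair $(f,F)$ is called the plant and is known. Its dimension $n_x$ is arbitrary. Any fixed continuous-time feedback, such as the offline funnel controller of [6], is included in $f$.

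**Assumption 1.** The function $f$ is Borel measurable and locally bounded, and
$$\|f(t,x,z)-f(t,x',z)\|\le\gamma\|x-x'\| .$$

**Assumption 2.** The real matrix $S$ and the vector $\theta(0)$ are unknown, subject only to $\|S\|\le L$. Such an exosystem is called admissible. The samples $x(0),x(h),x(2h),\dots$ are exact.

Rescaling time replaces $(h,L,\gamma)$ by $(1,Lh,\gamma h)$. **We set $h=1$ from now on.**

Suppose that two admissible exosystems $\theta^1,\theta^2$ drive the plant from the same initial state with the same input. Put
$$\eta=x^1-x^2,\qquad w=F(\dot\theta^1-\dot\theta^2).$$
If their samples agree for $N$ intervals, then
$$\|\dot\eta-w\|\le\gamma\|\eta\|\ \text{ a.e.},\qquad \eta(0)=\eta(1)=\dots=\eta(N)=0 . \tag{2}$$

**Definition 3.** A horizon $N$ is *informative* for a plant if agreement of the samples for $N$ intervals always implies $w\equiv0$. Let $N_{\rm full}(n)$ be the least horizon that is informative for every plant satisfying Assumption 1 with $F^\top F=I_n$. Let $N_{\rm any}(n)$ be the least such horizon when $F$ is unrestricted.

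To treat both cases together, we write
$$(N^*,m)=(N_{\rm full}(n),\,n)\qquad\text{or}\qquad (N^*,m)=(N_{\rm any}(n),\,2n).$$

### A. Informativity and Regulation Time

We first record the classical counts, which apply when $f$ does not depend on the state.

**Proposition 4.** *For $L>0$ and $\gamma\ge0$, we have $N_{\rm full}(n)\ge n+1$ and $N_{\rm any}(n)\ge2n$. Both are equalities if $\gamma=0$ and $L<\pi$.*

*Proof.* Take $f=0$ and distinct nonzero numbers $s_j\in(-L/2,L/2)$. Linear algebra gives a nonzero function $E=\sum_{j=1}^{n+1}b_je^{s_jt}$ with $E(0)=\dots=E(n)$. Set $F=I_n$ and
$$\zeta=c^{-1}(e^{s_3t},\dots,e^{s_{n+1}t}),\qquad \theta^1=(E-b_2e^{s_2t},\zeta),\qquad \theta^2=(-b_2e^{s_2t},\zeta).$$
The generator of $\theta^2$ is diagonal. That of $\theta^1$ is diagonal apart from first-row entries $cb_j(s_j-s_1)$, $j\ge3$. Both are admissible for small $c>0$, and their samples agree for $n$ intervals although $\dot E\not\equiv0$.

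For unrestricted $F$, use $2n$ exponentials with $E(0)=\dots=E(2n-1)$. Divide them between two diagonal exosystems and take $F=(1,\dots,1)$.

Now let $\gamma=0$ and $L<\pi$. Put $\Delta^i_k=\theta^i(k+1)-\theta^i(k)$ and $Y_k=F(\Delta_k^1-\Delta_k^2)$, so that $Y_k=0$ for $k<N$. The sequence $Y_k$ satisfies a monic scalar recurrence of order $2n$. If $F^\top F=I_n$, then
$$Y_{k+1}-Fe^{S_1}F^\top Y_k=F(e^{S_1}-e^{S_2})\Delta_k^2,$$
and the right side satisfies such a recurrence of order $n$. The stated horizons therefore force $Y_k=0$ for all $k$. The exponential polynomial $\int_0^tw$ then vanishes at every nonnegative integer. Its exponents lie in $|\lambda|<\pi$, where $e^\lambda$ is injective, so it is zero. ∎

Call a plant *fully actuated* if $f=f_0(t,x)+z$ with $z\in\mathbb R^{n_x}$ unconstrained. A sampled controller chooses $z$ on $[j,j+1)$ from the plant and the samples $x(0),\dots,x(j)$. Within either class of matrices $F$, let $t^*$ be the infimum of the times $t_1$ with the following property: every fully actuated plant has a sampled controller that, from $x(0)=0$, ensures $\|x(t)\|\le1$ for all $t\ge t_1$ and all admissible exosystems.

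**Proposition 5.** *If $L>0$ and $N^*$ is finite, then $t^*=N^*$.*

*Proof.* Apply $z=0$ until time $N^*$. The state and the entire disturbance are then known. Choose a path $x_r$ that moves linearly from $x(N^*)$ to zero in an arbitrarily short time and stays there. The input $z=\dot x_r-f_0(t,x_r)-F\dot\theta$ follows this path, so $t^*\le N^*$.

Conversely, some plant produces $\eta$ and $w\not\equiv0$ satisfying (2) with $N=N^*-1$. Define $A(t)=(\dot\eta-w)\eta^\top/\|\eta\|^2$, with $A=0$ where $\eta=0$ and on the exceptional null set. Then $\|A(t)\|\le\gamma$.

Take $f_0=A(t)x$ and multiply both exosystem trajectories by $c>0$. Every sampled controller applies the same input to the two systems on $[0,N^*)$, and their states differ there by $c\eta$. Since $w$ is analytic and nonzero, $\eta$ vanishes on no interval. Given $t_1<N^*$, choose $t\in(t_1,N^*)$ with $\eta(t)\ne0$, and then $c$ with $c\|\eta(t)\|>2$. One of the two states lies outside the unit ball. ∎

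## IV. Indistinguishable Disturbances

This section constructs two disturbances that the samples cannot separate. We first build a signal with frequency below $L$ that imitates $\sin\pi t$ over a long window. We then use a small variation of the plant to turn its approximate zeros into exact ones.

Fix $\omega\in(\pi/2,\pi)$, and put $\vartheta=\pi-\omega$ and $q=\pi/\vartheta>2$.

**Lemma 6.** *Let $J>K\ge1$ be integers, $M=\lfloor q(J-K)\rfloor$, and $\Theta=\frac12(1+\log 2J)$. There are real polynomials $P_1,P_2$ of degree at most $2J+2K$ and a smooth positive function $\Pi$ on $[-M,M]$ such that $E=P_1\cos\omega t+P_2\sin\omega t$ satisfies*
$$|\Pi E-\sin\pi t|\le\varepsilon:=\vartheta^{-1}\Theta e^{-2K^2/J},\qquad |\Pi'/\Pi|\le\Theta\qquad(|t|\le M). \tag{3}$$

*Proof.* Split Euler's product as $\sin\vartheta t=P_1(t)\Pi(t)$, where
$$P_1(t)=\vartheta t\prod_{j=1}^J\Big(1-\frac{t^2}{q^2j^2}\Big),\qquad \Pi(t)=\prod_{j>J}\Big(1-\frac{t^2}{q^2j^2}\Big).$$
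For $|t|\le qJ$ we have $\Pi>0$ and
$$\Big|\frac{\Pi'}{\Pi}\Big|=\sum_{j>J}\frac{2|t|}{q^2j^2-t^2}\le\frac1q\sum_{j>J}\Big(\frac1{j-J}-\frac1{j+J}\Big)=\frac1q\sum_{j=1}^{2J}\frac1j\le\Theta .$$
Let $\tau$ be the Taylor polynomial of $\Pi'/\Pi$ at zero of degree $2K-1$, and let $\varrho=\Pi'/\Pi-\tau$. The remainder of the $j$th summand is that summand multiplied by $(t/qj)^{2K}$. Hence, on $[-M,M]$,
$$|\varrho|\le\Theta(1-K/J)^{2K}\le\Theta e^{-2K^2/J}.$$

Set $P_2=(P_1'+\tau P_1)/\vartheta$. Differentiating $\sin\vartheta t=P_1\Pi$ gives $\Pi P_2=\cos\vartheta t-\vartheta^{-1}\varrho\sin\vartheta t$. Since $\omega+\vartheta=\pi$,
$$\Pi E=\sin\pi t-\vartheta^{-1}\varrho\,\sin\vartheta t\,\sin\omega t ,$$
which proves (3). ∎

**Theorem 7.** *Let $\pi/2<L<\pi$. There is a constant $C=C(L)$ such that, for all $n\ge1$ and $0<\gamma<2$,*
$$N^*>\kappa m-C\sqrt{m\log(4m/\gamma)} . \tag{4}$$
*When the right side is positive, the bound is witnessed, under every input, by a plant*
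$$\dot x=a(t)x+z+F\dot\theta,\qquad -\tfrac34\gamma\le a(t)\le-\tfrac14\gamma, \tag{5}$$
*with $a$ smooth and scalar. For $N_{\rm full}$, one can take $F=I_n$ and two exosystems that each have $n$ distinct nonzero eigenvalues, all excited. For $N_{\rm any}$, one can take $n_x=1$ and skew-symmetric generators.*

*Proof.* Choose
$$\omega=L-\frac1m,\qquad K=\Big\lceil\sqrt{\frac m8\log\frac{1000\,m}{\gamma(\pi-L)}}\;\Big\rceil,\qquad J=\Big\lfloor\frac m4\Big\rfloor-1-K .$$
If $C$ is large and the right side of (4) is positive, then $\omega>\pi/2$ and $J>K$. If the right side is not positive, there is nothing to prove.

Apply Lemma 6. Since $q/2=\kappa-O(1/m)$, the window has length $2M\ge\kappa m-O(K)$. Since $\Theta e^\Theta\le e^{2\Theta}\le2m$ and $J\le m/4$, we also have
$$\varepsilon e^{\Theta}\le\gamma/500 . \tag{6}$$
It suffices to make the samples agree on $[-M,M]$ and then shift time.

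*Step 1: exact zeros.* Fix a smooth function $b$, supported in $[\frac14,\frac34]$, with $0\le b\le1$ and $\int b\ge\frac14$. On $[j,j+1]\subset[-M,M]$, consider
$$a(t)=-\frac\gamma2+\alpha\, b(t-j),\qquad \Phi_\alpha(s)=\exp\int_s^{j+1}a(t)\,dt,\qquad |\alpha|\le\frac\gamma4 .$$
Then $\frac15\le\Phi_\alpha\le1$. The scalar solution of $\dot\eta=a\eta+w$ with $\eta(j)=0$ has the terminal value
$$\mathcal I_j(\alpha,w)=\int_j^{j+1}\Phi_\alpha(s)w(s)\,ds .$$
For $w_0=\dot E+\frac\gamma2E$, integration by parts gives
$$\mathcal I_j(\alpha,w_0)=E(j+1)-\Phi_\alpha(j)E(j)+\alpha\int_j^{j+1}\Phi_\alpha(s)b(s-j)E(s)\,ds .$$

Let $A_j=\min_{[j,j+1]}1/\Pi$. By (3) and (6), the first two terms have total magnitude at most $2\varepsilon e^\Theta A_j\le\gamma A_j/250$. On the support of $b(\cdot-j)$ we have $(-1)^jE\ge A_j/2$. At $\alpha=\pm\gamma/4$, the last term therefore has sign $\pm(-1)^j$ and magnitude at least $\gamma A_j/160$.

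Thus $\mathcal I_j(\pm\gamma/4,w_0)$ have strictly opposite signs. These finitely many inequalities persist for every $w$ uniformly close to $w_0$. For each such $w$, the intermediate value theorem supplies numbers $\alpha_j$ with $\mathcal I_j(\alpha_j,w)=0$. They define a smooth function $a$, extended by $-\gamma/2$, for which $\eta$ vanishes at every integer in $[-M,M]$.

*Step 2: distinct frequencies.* Put $k=2J+2K+1$, so that $2k\le m-2$. The function $w_0$ is a combination of $t^je^{\pm i\omega t}$ with $j<k$. Approximating derivatives in $\omega$ by divided differences, we may choose $w$ to be a sum of $k$ real sinusoids with distinct frequencies in $(0,L)$. A further small perturbation makes every amplitude nonzero. Let $Y$ be the primitive of $w$ with no constant term.

*Step 3: realization.* If $m=2n$, then $k\le2\lfloor n/2\rfloor$. Write $Y=Y_1-Y_2$, with at most $\lfloor n/2\rfloor$ sinusoids in each part. Each $Y_i$ equals $F\theta^i$ for $F=(1,0,1,0,\dots)$ and an admissible generator made of rotation blocks and zeros.

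If $m=n$, let $S_0$ be a block-diagonal matrix of order $n-1$, with the $k$ rotation blocks and further distinct negative entries near zero. Let $s_0$ be another negative number near zero. Choose a trajectory $\dot\zeta=S_0\zeta$ that excites every mode. Then $\dot Y-s_0Y=c^\top\zeta$ for some vector $c$, and scaling up $\zeta$ makes $c$ arbitrarily small. The trajectories
$$\theta^1=(Y+e^{s_0t},\zeta),\qquad \theta^2=(e^{s_0t},\zeta)$$
have the generators
$$S_1=\begin{bmatrix}s_0&c^\top\\0&S_0\end{bmatrix},\qquad S_2=\begin{bmatrix}s_0&0\\0&S_0\end{bmatrix}.$$
Both are admissible for small $c$, and both have $n$ distinct nonzero excited eigenvalues. With $F=I_n$, the disturbances differ by $(w,0,\dots,0)$.

In either case, Step 1 shows that the samples of (5) agree for $2M$ intervals under any common input. ∎

**Remark 8.** The unit ball is a quadratic funnel for the undisturbed plant (5). The input $z=-FS\theta$ cancels the disturbance, so with unconstrained inputs the plant is rapidly regularizable in the sense of [6]. Appending a clock state makes it a smooth autonomous nonlinear system. Moreover, (4) retains its leading term when $\gamma=e^{-o(n)}$. The obstruction thus survives in plants that are very close to an integrator.

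## V. Informativity of Sampled Data for Lipschitz Plants

We now show that the construction of §IV is asymptotically optimal. Subsection A reduces informativity to an interpolation problem for periodic entire functions. Subsection B solves that problem for $L<\pi$, and Subsection C solves it at the minimal horizon for $L<\pi/2$. The main theorem closes the section. Throughout, $0<L<\pi$ and $L'=(L+\pi)/2$.

### A. A Dual Test for Informativity

Fix $\eta$ and $w$ as in (2). There are a real monic polynomial $p$ of degree $m$, with roots in $|\lambda|\le L$, and a real matrix $T$, with $\|T\|\le L$, such that
$$Q(D)w=0,\qquad Q(\lambda)=p(\lambda)(\lambda I-T). \tag{7}$$
For unrestricted $F$, take $T=0$ and let $p$ be the product of the two characteristic polynomials. If $F^\top F=I_n$, take $T=FS_1F^\top$. Then $(D-T)w=F(S_1-S_2)\dot\theta^2$, so $p$ can be the characteristic polynomial of $S_2$.

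Let $\psi:\mathbb R\to\mathbb R$ be continuous, with
$$\psi(\sigma)=\max\{-\tfrac12\sigma,\ (N+\tfrac12)\sigma\}+O(1)\qquad(|\sigma|\to\infty). \tag{8}$$
The weight $W(t)=2\pi\int e^{2\sigma t-2\psi(\sigma)}d\sigma$ is finite exactly for $-\frac12<t<N+\frac12$. It is positive and continuous on $[0,N]$. For $\mu\in L^2([0,N];\mathbb C^{n_x})$, Plancherel's theorem gives
$$\|\mu\|_W^2:=\int_0^N\|\mu\|^2W\,dt=\iint_{\mathbb C}\|\hat\mu\|^2e^{-2\psi}. \tag{9}$$

**Lemma 9.** *Let $\psi$ satisfy (8), let $\epsilon\ge0$, and let $\chi:\Sigma\to[0,1]$ be measurable and equal to $1$ on $|\lambda|\le2$. Suppose that for every continuous $\mu$ there is an entire, $2\pi i$-periodic, vector-valued function $G$ such that*

*(a) $\hat\mu-G=\lambda Q(\lambda)^\top H$, with $H$ holomorphic near the disc $|\lambda|\le L$;*

*(b) $\displaystyle\iint_\Sigma(1+|\lambda|^{-2})\|\chi\hat\mu-G\|^2e^{-2\psi}\le\epsilon^2\|\mu\|_W^2$.*

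*If $\gamma(\frac12+\epsilon)<1$, then (2) and (7) imply $w\equiv0$.*

*Proof.* Expand $G=\sum_{j\in\mathbb Z}c_je^{j\lambda}$. By (b) and (9),
$$\sum_j\|c_j\|^2W(j)=\iint_\Sigma\|G\|^2e^{-2\psi}<\infty .$$
Hence $c_j=0$ unless $0\le j\le N$. Evaluating (a) at zero gives $\int\mu=\sum c_j$. Define
$$\phi(t)=\int_t^N\mu(s)\,ds-\sum_{j>t}c_j,\qquad 0\le t\le N .$$
For every absolutely continuous vector function $Y$,
$$\int_0^N\phi^\top\dot Y=\int_0^N\mu^\top Y-\sum_{j=0}^Nc_j^\top Y(j). \tag{10}$$
In particular, $\lambda\hat\phi=\hat\mu-G$, so $\hat\phi=Q^\top H$.

By (7), the Laplace transform of $w$ is $Q^{-1}V$ for a vector polynomial $V$. Inverting on a circle of radius slightly larger than $L$ gives
$$\int_0^N\phi^\top w=\frac1{2\pi i}\oint\hat\phi^\top Q^{-1}V\,d\lambda=\frac1{2\pi i}\oint H^\top V\,d\lambda=0. \tag{11}$$

We next bound $\|\phi\|_W$. For $\lambda\in\Sigma\setminus\{0\}$, write $\lambda_k=\lambda+2\pi ik$ and $b_k=\hat\mu(\lambda_k)$. Periodicity of $G$ gives
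$$\hat\phi(\lambda_k)=\frac{b_k-\chi(\lambda)b_0}{\lambda_k}+\frac{(\chi\hat\mu-G)(\lambda)}{\lambda_k}. \tag{12}$$
For $k\neq0$ we have $|\lambda_k|\ge\pi$. The function $\sum_{k\ne0}(y+2\pi k)^{-2}$ is even and convex on $[-\pi,\pi]$, so its value at $\pi$ gives
$$\sum_{k\ne0}|\lambda_k|^{-2}\le\frac14-\frac1{\pi^2}.$$

Consider the $\ell^2$ norm in $k$ of the first term in (12). If $\chi(\lambda)=1$, it is at most
$$\frac1\pi\Big(\sum_{k\ne0}\|b_k\|^2\Big)^{1/2}+\Big(\frac14-\frac1{\pi^2}\Big)^{1/2}\|b_0\|\le\frac12\Big(\sum_k\|b_k\|^2\Big)^{1/2}.$$
If $\chi(\lambda)<1$, then $|\lambda|>2$, and the sequence $(b_k/\lambda_k)$ obeys the same bound. The first term is a convex combination of these two sequences, so the bound holds everywhere. Integrating (12) over $\Sigma$ and using (9) and (b), we obtain
$$\|\phi\|_W\le(\tfrac12+\epsilon)\|\mu\|_W .$$

Finally, take $\mu=\eta/W$. By (2), (10), (11) and the Cauchy–Schwarz inequality,
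$$\|\mu\|_W^2=\int_0^N\mu^\top\eta=\int_0^N\phi^\top(\dot\eta-w)\le\gamma(\tfrac12+\epsilon)\|\mu\|_W^2 .$$
Thus $\eta=0$, and hence $w=0$, on $[0,N]$. Since $w$ is analytic, $w\equiv0$. ∎

The factor $\lambda(\lambda I-T^\top)$ in condition (a) will be supplied by the periodic matrix
$$B(\lambda)=(e^\lambda-1)(e^\lambda I-e^{T^\top}).$$
Its size is governed by $\beta(\sigma)=2\log(1+e^\sigma)$.

**Lemma 10.** *The matrix $B$ is $\lambda(\lambda I-T^\top)$ times an entire matrix function. On $\Sigma$,*
$$(1+|\lambda|^{-2})^{1/2}\|B\|\le Ce^{\beta},\qquad\text{and}\qquad \|B^{-1}\|\le Ce^{-\beta}\ \text{ if }|\lambda|\ge L'. \tag{13}$$

*Proof.* The factorization follows from
$$e^\lambda I-e^{T^\top}=(\lambda I-T^\top)\int_0^1e^{s\lambda}e^{(1-s)T^\top}ds .$$
The first bound follows from $\|e^{T^\top}\|\le e^L$ and the zero of $e^\lambda-1$ at the origin.

For the second, let $\lambda\in\Sigma$, $|\lambda|\ge L'$ and $|\zeta|\le(L+L')/2$. Then $\lambda-\zeta$ stays a fixed distance from $2\pi i\mathbb Z$, so $|e^\lambda-e^\zeta|\ge(1+e^\sigma)/C$. The choice $\zeta=0$ handles the scalar factor. For the matrix factor, use
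$$(e^\lambda I-e^{T^\top})^{-1}=\frac1{2\pi i}\oint_{|\zeta|=(L+L')/2}\frac{(\zeta I-T^\top)^{-1}}{e^\lambda-e^\zeta}\,d\zeta ,$$
where the resolvent has norm at most $2/(L'-L)$. ∎

### B. The Asymptotic Count

To enforce divisibility by $p$, we use a weight with a logarithmic pole at each root. Its growth in $\sigma$ measures the number of samples consumed.

**Lemma 11.** *Let $L<\nu<\pi$, and put*
$$r=\min\{\nu-L,\nu/2\},\qquad \kappa_\nu=\frac{\pi}{2r},\qquad R=\pi+\log(4m+4).$$
*There are a subharmonic function $u$ on $\mathbb C$ and a convex function $\psi_p$ on $\mathbb R$ such that*

1. *$u(\lambda)\le\psi_p(\sigma)$, with equality for $|y|\ge\nu$;*
2. *$u(\lambda)\ge\psi_p(\sigma)-1$ for $|\sigma|\ge R$;*
3. *$u=\log|p|+O(1)$ near each root of $p$;*
4. *$\psi_p(\sigma)=\frac12\kappa_\nu m|\sigma|+O(1)$ as $|\sigma|\to\infty$.*

*Proof.* Consider a pair of roots $\sigma_0\pm i\omega_0$ with $\omega_0\ge0$, and write $\xi=\kappa_\nu(\sigma-\sigma_0)$.

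If $\omega_0\ge r$, put $\psi_0=\log\cosh\xi$ and
$$u_0=\log\big|\sinh\big(\kappa_\nu(\lambda-\sigma_0\mp i\omega_0)\big)\big|\qquad\text{on }|y\mp\omega_0|\le r .$$
These two strips have disjoint interiors.

If $\omega_0<r$, put $c_0=\cos(\kappa_\nu\omega_0)\in(0,1]$, $\psi_0=\log(\cosh\xi+c_0)$ and
$$u_0=\log\big|\cosh\big(\kappa_\nu(\lambda-\sigma_0)\big)-c_0\big|\qquad\text{on }|y|\le2r .$$

In both cases, set $u_0=\psi_0$ outside the indicated strips, all of which lie in $|y|\le\nu$. The function $\psi_0$ is convex, and $u_0\le\psi_0$. On each edge of a strip, the inner formula equals $\psi_0$ and has zero $y$-derivative, because $\kappa_\nu r=\pi/2$. Thus $u_0$ is $C^1$ across the edges and subharmonic on each piece, so it is subharmonic. Its only logarithmic poles are the two roots, counted with multiplicity.

Sum $u_0$ and $\psi_0$ over the nonreal pairs. For each real root, add one half of the functions with $\omega_0=0$. The total weight of the summands is $m/2$, which gives properties 1, 3 and 4.

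If $|\sigma|\ge R$, then $\cosh\xi\ge2m+2$, since $\kappa_\nu\ge1$. In both cases $e^{u_0}\ge\cosh\xi-2$ and $e^{\psi_0}\le\cosh\xi+1$. Hence $\psi_0-u_0\le3/(2m)$, and summing gives property 2. ∎

We use the following one-variable form of Hörmander's theorem [12, Theorem 2.2.1′]. Let $\Omega\subset\mathbb C$ be open, and let $\varphi$ be subharmonic with $\Delta\varphi\ge\rho$ in distributions, where $\rho$ is positive and continuous. Whenever the right side below is finite, the equation $\bar\partial v=\alpha$ has a solution with
$$\iint|v|^2e^{-\varphi}\le4\iint\frac{|\alpha|^2}{\rho}e^{-\varphi}. \tag{14}$$
The same statement holds on the cylinder. To see this, substitute $\zeta=e^\lambda$ and apply (14) on $\mathbb C\setminus\{0\}$ with the weight $\varphi+2\log|\zeta|$.

**Theorem 12.** *Let $0<L<\pi$ and $0<\gamma<2$. There is $C_1=C_1(L,\gamma)$ such that, for all sufficiently large $n$,*
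$$N^*\le\kappa m+C_1m^{2/3}(\log m)^{1/3}.$$

*Proof.* Let $N$ be the integer part of the right side. Put
$$\delta=(\log m/m)^{1/3},\qquad \nu=\pi-\delta,\qquad \Lambda=N-1-\kappa_\nu m .$$
For large $m$ we have $\nu\ge\max\{2,L'\}$ and $\kappa_\nu\le\kappa+C\delta$. If $C_1$ is large, it follows that
$$\Lambda\delta^2\ge\tfrac12C_1\log m. \tag{15}$$

Take $u,\psi_p,R$ from Lemma 11. Near the edges of $\Sigma$, the function $u$ depends only on $\sigma$, so it is subharmonic on the cylinder. Define
$$\psi_1(\sigma)=\frac\Lambda2\sqrt{\sigma^2+(R+1)^2}+\Big(\frac N2-1\Big)\sigma,$$
$$\psi=\psi_p+\beta+\psi_1,\qquad \varphi=2(u+\psi_1).$$
Then $\psi$ satisfies (8). Moreover, $\Delta\varphi\ge2\psi_1''>0$, and $\psi_1''\ge\Lambda/(6(R+1))$ for $|\sigma|\le R+1$.

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on the box $|\sigma|\le R$, $|y|\le\nu$. Require it to have compact support in $|\sigma|<R+1$, $|y|<\pi$, and to satisfy $|\nabla\chi|\le C/\delta$. On the support of $\bar\partial\chi$ we have $|\lambda|\ge L'$ and $u\ge\psi_p-1$.

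Given $\mu$, apply (14) componentwise on the cylinder to solve
$$\bar\partial v=(\bar\partial\chi)B^{-1}\hat\mu ,$$
and set $G=\chi\hat\mu-Bv$. Then $\bar\partial G=0$, so $G$ is entire and periodic.

Inside the box, $v$ is holomorphic. By property 3, $\|v\|^2/|p|^2$ is locally integrable there, so $v/p$ is holomorphic. Lemma 10 now gives condition (a) of Lemma 9.

For condition (b), use (13) and $u\le\psi_p$, followed by (14), the bounds on the support of $\bar\partial\chi$, and (9):
$$\iint_\Sigma(1+|\lambda|^{-2})\|Bv\|^2e^{-2\psi}\le C\iint_\Sigma\|v\|^2e^{-\varphi}\le\frac{C(R+1)}{\Lambda\delta^2}\|\mu\|_W^2 .$$
By (15), we may take $\epsilon^2=C/C_1$. Since $\gamma<2$, a sufficiently large $C_1$ gives $\gamma(\frac12+\epsilon)<1$. Lemma 9 shows that $N$ is informative. ∎

### C. The Exact Count below Half the Nyquist Frequency

The extra samples in Theorem 12 pay for the curvature of $\psi_1$ and for the gap $\pi-\nu$. When $L<\pi/2$, an explicit solution of the $\bar\partial$ equation removes both costs, at the price of a smaller range of $\gamma$.

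**Theorem 13.** *For each $0<L<\pi/2$ there is $\gamma_0(L)>0$ such that, for every $n\ge1$ and $0\le\gamma\le\gamma_0(L)$,*
$$N_{\rm full}(n)=n+1,\qquad 2n\le N_{\rm any}(n)\le2n+1 .$$

*Proof.* By Proposition 4, it suffices to verify the hypotheses of Lemma 9 with $N=m+1$ and $\epsilon\le C$. With the product taken over the roots $\lambda_0$ of $p$, counted with multiplicity, define
$$P(\lambda)=\prod(e^\lambda-e^{\lambda_0}),\qquad \Gamma(\lambda)=\frac{|P(\lambda)|}{|P(\sigma+i\pi)|},$$
$$\psi(\sigma)=\log|P(\sigma+i\pi)|+\beta(\sigma)-\frac\sigma2 .$$
Then (8) holds. Let $s=\pi-|y|$ be the distance to the edge of $\Sigma$.

*Step 1: the size of $\Gamma$.* For a pair $\sigma_0\pm i\omega_0$, put $\xi=\sigma-\sigma_0$ and $c_0=\cos\omega_0\ge\cos L>0$. This pair contributes to $\Gamma^2$ the factor
$$\frac{|\cosh(\xi+is)+c_0|^2}{(\cosh\xi+c_0)^2}=1-\frac{\sin^2s+2c_0(1-\cos s)\cosh\xi}{(\cosh\xi+c_0)^2}.$$
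A real root contributes the square root of this factor with $c_0=1$. The subtracted fraction lies between $c_1s^2/\cosh\sigma$ and $c_2s^2/\cosh\sigma$, where $c_1,c_2>0$ depend only on $L$. Set
$$\delta(\sigma)=\min\{\pi/4,(2c_2)^{-1/2}\}\cdot\min\{1,\sqrt{\cosh\sigma/m}\},$$
and note that $|(\log\delta)'|\le\frac12$ almost everywhere.

For $s\le\delta(\sigma)$, each factor is at least $1-1/(2m)$. For all $s$, we have $\Gamma^2\le\exp(-c_1ms^2/(2\cosh\sigma))$. With $I_j=[j,j+1]$, these facts give
$$\Gamma^2\ge\tfrac12\ \text{ if }s\le\delta(\sigma),\qquad \int_{-\pi}^{\pi}\sup_{\sigma\in I_j}\Gamma^2\,dy\le C\delta(j). \tag{16}$$

*Step 2: the interpolant.* Let $\chi=\min\{1,s/\delta(\sigma)\}$. It is Lipschitz, vanishes on the edges of $\Sigma$, and equals $1$ for $|y|\le3\pi/4$. Note that $3\pi/4>\max\{2,L'\}$. Define
$$\alpha=(\bar\partial\chi)(PB)^{-1}\hat\mu,\qquad v(\lambda)=\frac1\pi\iint_\Sigma\frac{\alpha(\lambda')}{e^{\lambda-\lambda'}-1}\,d\sigma'dy' .$$
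By (13) and (16),
$$e^{\sigma/2}\|\alpha\|\le\frac{C}{\delta(\sigma)}\mathbf 1_{\{s\le\delta(\sigma)\}}\|\hat\mu\|e^{-\psi}. \tag{17}$$
Together with (9), this shows that the integral converges. Its kernel is a fundamental solution of $\bar\partial$ on the cylinder, so $\bar\partial v=\alpha$.

Hence $G=\chi\hat\mu-PBv$ is entire and periodic. Near the disc $|\lambda|\le L$, the function $v$ is holomorphic and $\chi=1$. Since $P/p$ is entire, condition (a) holds. For (b), (13) gives
$$(1+|\lambda|^{-2})^{1/2}\|PBv\|e^{-\psi}\le C\,\Gamma e^{\sigma/2}\|v\| . \tag{18}$$

*Step 3: a bound independent of $m$.* The function $e^{\sigma/2}v$ is the convolution of $e^{\sigma/2}\alpha$ with
$$\mathcal K(\lambda)=\frac{e^{\sigma/2}}{\pi(e^\lambda-1)} .$$
For fixed $0<|y|\le\pi$, convolution in $\sigma$ with $\mathcal K(\sigma+iy)$ maps $L^2(I_k)$ to $L^2(I_j)$ with norm at most $Ce^{-|j-k|/2}$. For $|j-k|\ge2$, this follows from the pointwise decay of $\mathcal K$. For $|j-k|\le1$, the kernel differs from $1/(\pi(\sigma+iy))$ by a bounded function. Convolution with the latter kernel has a Fourier multiplier of modulus at most $2$.

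Let $M_k$ be the $L^2$ norm of $\hat\mu e^{-\psi}$ on $I_k\times[-\pi,\pi]$. By (17) and the Cauchy–Schwarz inequality in $y$,
$$\int_{-\pi}^\pi\|e^{\sigma/2}\alpha(\sigma+iy)\|_{L^2(I_k)}\,dy\le C\delta(k)^{-1/2}M_k .$$
Combining the convolution bound with (16) yields
$$\|\Gamma e^{\sigma/2}v\|_{L^2(I_j\times[-\pi,\pi])}\le C\sum_k e^{-|j-k|/2}\sqrt{\frac{\delta(j)}{\delta(k)}}\,M_k\le C\sum_ke^{-|j-k|/4}M_k .$$
Now $\sum_kM_k^2\le\|\mu\|_W^2$. Young's inequality and (18) therefore prove (b) with $\epsilon=C$. We may take $\gamma_0=1/(1+C)$. ∎

The preceding results combine into the main theorem.

**Theorem 14.** *Under Assumptions 1 and 2 with $h=1$, fix $0<L<\pi$ and $0<\gamma<2$. Then*
$$\lim_{n\to\infty}\frac{N_{\rm full}(n)}{n}=\lim_{n\to\infty}\frac{N_{\rm any}(n)}{2n}=\max\Big\{1,\frac{\pi}{2(\pi-L)}\Big\}.$$
*If $L<\pi/2$, then $N_{\rm full}(n)=n+1$ for all $n$ whenever $\gamma\le\gamma_0(L)$. If $L>\pi/2$, this equality fails for all large $n$, however small the fixed $\gamma>0$.*

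*Proof.* Theorem 12 gives the upper bound for the limits. The lower bound is Proposition 4 for $L\le\pi/2$ and Theorem 7 for $L>\pi/2$. The remaining claims follow from Theorem 13 and from the fact that $\kappa>1$ when $L>\pi/2$. ∎

**Remark 15.** Some restriction on both parameters is necessary when $n\ge2$. If $L\ge\pi$ and $f=0$, exosystems rotating at rates $\pi$ and $-\pi$ give the same samples forever. If $\gamma\ge2\pi$, a planar plant rotating at rate $2\pi$ hides a constant disturbance forever. Such a disturbance comes from the admissible trajectory $\theta=(t,1/L)$. Thus the range of $L$ in Theorem 14 is optimal, and the range of $\gamma$ is optimal within a factor $\pi$.

## VI. Numerical Example

Table 1 expresses $\kappa$ in terms of the number of samples per period of the fastest admissible oscillation.

**Table 1. Asymptotic worst-case intervals per mode, for $F^\top F=I_n$.**

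| Samples per period, $2\pi/L$ | $\ge4$ | $3$ | $2.5$ | $2.2$ |
|---|---|---|---|---|
| $\gamma=0$ | 1 | 1 | 1 | 1 |
| fixed $0<\gamma<2$ | 1 | 1.5 | 2.5 | 5.5 |

Near the Nyquist frequency, the effect already appears at low order. Take $n=3$, $F=I_3$, $\gamma=1$, $L=0.99\pi$ and $\omega=0.98\pi$. On $[-5,5]$, consider
$$\theta^1=(\omega^{-1}\sin\omega t,\ 3\cos\omega t,\ 3\sin\omega t),\qquad \theta^2=(0,\ 3\cos\omega t,\ 3\sin\omega t).$$
Their generators have norms at most $\sqrt{\omega^2+1/9}<L$. The disturbances differ by $\cos\omega t$ in the first coordinate.

Let $f=a_jx+z$ on $[j,j+1)$. Two trajectories that agree at time $j$ agree again at time $j+1$ precisely when
$$\tan\big(0.02\pi(j+\tfrac12)\big)=-\frac{\int_{-1/2}^{1/2}\sinh(a_js)\sin\omega s\,ds}{\int_{-1/2}^{1/2}\cosh(a_js)\cos\omega s\,ds}.$$
The right side is continuous and odd in $a_j$, and it exceeds $0.308$ at $a_j=-1$. For $-5\le j\le4$, the left side has magnitude at most $\tan(0.09\pi)<0.291$. Each equation therefore has a solution $a_j\in[-1,1]$.

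The samples agree for ten intervals, so $N_{\rm full}(3)\ge11$. With $\gamma=0$, four intervals would suffice.

## VII. Conclusion

In this paper, we determined the asymptotic worst-case number of exact samples needed to identify a linear exosystem through a Lipschitz plant, for $0<Lh<\pi$ and $0<\gamma h<2$. Below half the Nyquist frequency, and for $F$ with orthonormal columns, the count used by DG-RAN is exact under a sampling condition independent of the number of modes. Above it, the state dependence responsible for the quadrature error raises the count by the factor $\pi/(2(\pi-Lh))$. Neither a better quadrature rule nor a probing input can remove this factor.

The upper bounds establish uniqueness. They do not give an efficient reconstruction method or a guarantee under measurement noise, and the plant in the lower bound depends on $n$. The exact count at $Lh=\pi/2$, the range $2\le\gamma h<2\pi$, and the sharp dependence on an intermediate rank of $F$ remain open.
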